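# Detection limits for collective and point anomalies when trend and seasonality follow an unknown linear recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of up to $K$ collective and point anomalies among $n$ observations with Gaussian white noise, when the baseline is known only to satisfy some linear recurrence of order $s$. This covers polynomial trends, several seasonal patterns of unknown periods, sinusoids at arbitrarily close frequencies, and polynomial or exponential amplitude modulation. Consider an anomaly of length $L$ in the middle half of the series, with anomaly-free flanks of length between $L$ and $n/(4K)$. The other anomalies are unrestricted. If $sK$ is at most a small multiple of $n$, the smallest detectable squared magnitude is of order $\sigma^2\{\log(n/L)/L+s(s+K)/n\}$, up to powers of $\log\{s(s+K)\}$ in the second term. If $sK\ge3n$, no magnitude is detectable. If $Ls(s+K)=o(n)$ and the flanks are much longer than $L$, the limit is that of an oracle who knows the baseline, including the leading constant. The upper bounds are attained by a polynomial-time scan that takes $s$ and $K$ as inputs.

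## 1 Introduction

Finding a stretch of unusual observations in a long series is a classical problem. It is well understood for the model
$$Y=A+B+\varepsilon,\tag{1}$$
with piecewise constant anomalies $A$ and white noise $\varepsilon$ of variance $\sigma^2$, provided that the baseline $B$ is known. An anomaly of length $L=o(n)$ and magnitude $\mu$ then becomes detectable when $\mu^2L$ passes $2\sigma^2\log(n/L)$ (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005; Chan and Walther, 2013). For a constant baseline, Verzelen et al. (2023) give optimal localisation rates, and the CAPA algorithm of Fisch et al. (2022) finds collective and point anomalies together.

In applications the baseline usually drifts and oscillates. Zhang et al. (2025) took $B=T+S$, with $T$ a polynomial of degree $Q$ and $S$ periodic with known period $P$. They proved that their method, STAD, counts and locates the anomalies consistently and recovers the components. Their theorem treats $P$, $Q$ and the number of anomalies as fixed. It excludes point anomalies, requires gaps three times as long as the longest anomaly, and bounds the total anomalous length.

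Their simulations show more than the theorem explains. STAD is almost as accurate as an oracle that is given the trend and seasonality, until the anomalies become long or the seasonal cycles few. This suggests a general question: when can an unknown trend and seasonality be removed at no statistical cost, and what is the cost otherwise?

We address this question without assuming the form of the baseline. The sum $T+S$ satisfies a linear recurrence of order $P+Q$, and this is the only property that we retain. So $B$ may be any solution of any recurrence of order $s$, and $A$ may contain up to $K$ anomalies. Put $m=s(s+K)$. For an anomaly of length $L\le n/(4K)$ that is isolated in the sense of Section 3, Theorem 1 identifies three regimes.

1. If $L=o(n/m)$ and the flanks are much longer than $L$, the baseline costs nothing to first order. The threshold for $\mu^2L$ is still $2\sigma^2\log(n/L)$.
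2. If $L\ge n/m$ and $sK\le n/2048$, the threshold for $\mu^2$ is $\sigma^2m/n$ up to constants and powers of $\log m$. Additional length no longer helps.
3. If $sK\ge3n$, an anomaly of any magnitude can be hidden.

The two parts of $m$ have different causes. The term $sK$ arises because other anomalies can make the given one look like part of a seasonal pattern. The term $s^2$ arises because many faint sinusoids can jointly imitate an anomaly. For a single point anomaly, oracle performance is therefore possible when $s=o(\sqrt n)$ and impossible when $s\gg\sqrt n\log^2n$, although detection remains possible for $s$ proportional to $n$.

Change-point methods that allow for regressors, such as those of Lund et al. (2007) and Fryzlewicz (2024), take the regressors as given. Singular spectrum analysis uses unknown recurrences to detect changes (Moskvina and Zhigljavsky, 2003), but we know of no detection boundary for it. Without anomalies, signals obeying an unknown recurrence can be denoised by convex programming (Harchaoui et al., 2018), and at a nearly minimax rate (Ostrovskii, 2024).

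Outliers have been studied mainly as a recovery problem. Chen and Chi (2014) proposed minimising a Hankel nuclear norm plus an $\ell_1$-norm. Their guarantees, like those of Fernandez-Granda et al. (2018) and Cai et al. (2021), need incoherence or separated frequencies. Xu et al. (2017) dispensed with separation for noiseless data with entries missing at known positions. Comer et al. (2012) correct errors in noiseless recurrent sequences by a majority vote over blocks. To our knowledge, the detection boundary for (1) under an unknown recurrence has not been determined before, even for fixed $s$ and $K$.

Our upper bounds come from the **R**ecurrence-**A**djusted **C**USUM **S**can (**RACS**). The disjoint translates of a CUSUM statistic form a new series, in which the baseline is still recurrent and an anomaly of any length affects at most two terms. A programme of the Chen–Chi type recovers the baseline's share of the central term, and we subtract it. Section 2 describes the method, Section 3 states the results, and Appendix A contains the proofs.

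## 2 Methodology

RACS has four steps.

**Step 1: Translation.** For each CUSUM contrast in a multiscale family, evaluate its disjoint translates on $Y$.

**Step 2: Separation.** Split the resulting sequence into a recurrent part, a sparse part and a remainder by the convex programme (4). Do so on many nested windows.

**Step 3: Adjustment.** Take the median over the windows of the central recurrent term, and subtract it from the CUSUM statistic.

**Step 4: Detection.** Threshold the adjusted statistics and report disjoint intervals, shortest first.

### 2.1 Model

We observe $Y\in\mathbb R^n$ from (1), where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. We take $\sigma$ as known until Proposition 2. All intervals are intervals of integers, and $s,K\ge1$ are given integers.

The *anomalies* are $A=\sum_k\mu_k\mathbf 1_{(b_k,e_k]}$, a sum over at most $K$ disjoint intervals. Point anomalies are the intervals of length one. Magnitudes, lengths and positions are arbitrary. A *change point* is a $\tau\in\{1,\dots,n-1\}$ with $A_\tau\ne A_{\tau+1}$. There are at most $2K$ of them.

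The *baseline* has *order at most $s$*. This means that, for some unknown $(c_0,\dots,c_s)\neq0$,
$$c_0B_t+c_1B_{t+1}+\dots+c_sB_{t+s}=0,\qquad 1\le t\le n-s.\tag{2}$$
A polynomial of degree $Q$ has order at most $Q+1$, and a pattern of integer period $P$ has order at most $P$. A term $p(t)\beta^t\cos(\omega t+\phi)$ with $\deg p=Q$ has order at most $2Q+2$, for any real frequency $\omega$. The order of a sum is at most the sum of the orders, as one sees by multiplying characteristic polynomials. No bound is placed on the size of $B$.

We write $\Theta(s,K)$ for the set of all such pairs $(A,B)$, and $m=s(s+K)$.

### 2.2 Translated contrasts

A *contrast* on $(t,t+D]$ is a unit vector $v$ that is supported on this interval and whose entries sum to zero. Let
$$N=\lfloor\min(t,\,n-t-D)/D\rfloor ,$$
and call $v$ *admissible* if $N\ge128sK$. For $|j|\le N$, let $v^{(j)}$ be $v$ shifted by $jD$. Then
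$$z_j:=\langle v^{(j)},Y\rangle=x_j+a_j+\xi_j,\tag{3}$$
where $x_j$, $a_j$ and $\xi_j$ are the inner products of $v^{(j)}$ with $B$, $A$ and $\varepsilon$. An oracle who knows $B$ would use $z_0-x_0$, so the task is to estimate $x_0$.

### 2.3 Removing the baseline from a contrast

For a sequence $f$ and a radius $r$, define the Hankel matrix $H_r(f)=(f_{i+j-r})_{0\le i,j\le r}$. Given $u>0$, set $\zeta=\sigma u$ and $\eta=\sigma u\sqrt{3N}$. For each $r\in\{\lfloor N/2\rfloor,\dots,N\}$ we solve
$$
\begin{aligned}
&\text{minimise}&&\|H_r(\tilde x)\|_*+2s\|\tilde a\|_1\\
&\text{subject to}&&\|z-\tilde x-\tilde a\|_\infty\le\zeta,\qquad\|H_r(z-\tilde x-\tilde a)\|_{\rm op}\le\eta .
\end{aligned}\tag{4}
$$
Here all vectors are indexed by $\{-r,\dots,r\}$, and $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ are the nuclear and operator norms. Let $(\hat x^{(r)},\hat a^{(r)})$ be any feasible point whose objective is within $s\eta$ of the minimum. The *adjusted statistic* is
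$$Z(v)=z_0-\operatorname*{median}_r\hat x_0^{(r)}.$$

The median is there because a large outlier near the edge of a window can be mistaken for a rapidly growing solution of (2). It plays a role similar to the repeated subsampling in STAD, but no window has to be free of anomalies.

### 2.4 Anomaly detection

Fix a level $\alpha\in(0,1)$ and an integer resolution $R\ge2$. A triple $0\le t_1<t_2<t_3\le n$ with span $D=t_3-t_1$ defines the CUSUM contrast on $(t_1,t_3]$,
$$\langle v,Y\rangle=\sqrt{\frac{(t_2-t_1)(t_3-t_2)}{D}}\,\big(\overline Y_{(t_2,t_3]}-\overline Y_{(t_1,t_2]}\big),$$
and the interval $I(v)=\{t_1+1,\dots,t_3-1\}$.

We scan all admissible triples whose entries are multiples of some $h\in\{1,2,4,\dots\}$ with $D\le Rh$. Put
$$\lambda_D^2=2\log\frac{2R^3n\log_2^2(Rn/D)}{\alpha D},\qquad\kappa(v)=\sigma\lambda_D\Big(1+51\sqrt{m/N}\Big).$$
We compute $Z(v)$ with $u=\sqrt2\lambda_D$, and *flag* $I(v)$ if $|Z(v)|>\kappa(v)$. We then go through the flagged intervals in order of increasing length, and *report* each one that is disjoint from those already reported. This selection rule follows Baranowski et al. (2019) and Fryzlewicz (2024).

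There are at most $R^2n$ triples. Each needs at most $n$ semidefinite programmes with matrices of order $O(n)$, solved to additive accuracy $s\eta$. The running time is thus polynomial in $n$, $R$ and $\log(2+\|Y\|_2/\sigma)$.

## 3 Theory

We first define the detection boundary. It depends on an anomaly length $L$ and a flank length $F$.

**Assumption 1.** The integers $L$ and $F$ satisfy $1\le L\le F\le n/(4K)$.

Up to a constant, this says that $K$ such anomalies and their flanks fit into the series. We call $(b,b+L]$ an *isolated anomaly* of magnitude $\mu\ne0$ if $n/4\le b<b+L\le3n/4$, if $A=\mu$ on this interval, and if $A=0$ on the rest of
$$J=(b-F,\;b+L+F].$$
Nothing is required of the anomalies outside $J$.

A procedure is any rule that maps $Y$ to a collection of intervals. It is *valid* if, for every $(A,B)\in\Theta(s,K)$, with probability at least $1-\alpha$ every reported interval contains a change point. It *finds* the isolated anomaly if some reported interval contains $b$ or $b+L$ and lies strictly between $b-F$ and $b+L+F$.

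The *detection boundary* $\rho$ is the infimum of the numbers $\rho'$ for which some valid procedure has the following property: for every $(A,B)\in\Theta(s,K)$, each isolated anomaly with $|\mu|\ge\rho'$ is found with probability at least $1-\alpha$.

**Theorem 1.** *Consider the model of Section 2.1 under Assumption 1, with $\alpha\in(0,1/4]$ fixed.*

*(i) For an absolute constant $c>0$,*
$$\rho^2\ge c\,\sigma^2\left\{\frac{\log(n/L)}{L}+\frac{s^2}{n\log^3(2s)}+\frac{sK}{n\log(2K)}\right\}.$$
*If $sK\ge3n$, then $\rho=\infty$.*

*(ii) If $sK\le n/2048$, then, for a constant $C_\alpha$ depending only on $\alpha$,*
$$\rho^2\le C_\alpha\sigma^2\left\{\frac{\log(n/L)}{L}+\frac{m\log m}{n}\right\}.$$
*RACS with $R=2$ attains this bound.*

*(iii) If $mL/n\to0$ and $F/L\to\infty$, then*
$$\rho^2=(2+o(1))\,\frac{\sigma^2\log(n/L)}{L}.$$
*The lower bound holds even when $B$ is known. RACS attains the upper bound when run at level $\alpha/2$ with $R\to\infty$ sufficiently slowly.*

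*Proof.* See Appendix A.6. ∎

The bounds in (i) and (ii) differ by a factor of at most order $\log^4m$, which does not involve $n$ or $L$.

The next result is a simultaneous guarantee. It needs no anomaly-free flanks and is not confined to the middle half. For a change point $\tau$, let $\Delta_\tau=|A_{\tau+1}-A_\tau|$ and $d_\tau=\min(\tau,n-\tau)$. Let $g_\tau$ be the distance to the nearest other change point, or $\infty$ if there is none. Define the *effective length* $\ell_\tau=\min(g_\tau,d_\tau/m)$.

**Theorem 2.** *There are absolute constants $C_1,C_2$ such that, for every $(A,B)\in\Theta(s,K)$, the following statements hold together with probability at least $1-\alpha$.*

*(i) Each of the disjoint intervals reported by RACS contains a change point.*

*(ii) Every change point $\tau$ with*
$$d_\tau\ge512sK\qquad\text{and}\qquad\Delta_\tau^2\ell_\tau\ge C_1\sigma^2\log\frac{Rn}{\alpha\ell_\tau}\tag{5}$$
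*lies in a reported interval. The distance from $\tau$ to any point of that interval is less than*
$$\min\big\{g_\tau,\;C_2\sigma^2\Delta_\tau^{-2}\log(Rn/\alpha)\big\}.$$

*In particular, if all change points satisfy (5), then the reported intervals and the change points correspond one to one.*

*Proof.* See Appendix A.3. ∎

In the setting of Zhang et al. (2025) one may take $s=P+Q$, and $m$ is then a constant. For change points satisfying (5), Theorem 2 gives location errors of order $\sigma^2\mu_k^{-2}\log n$. It does so without knowing the period, with point anomalies present, and with no bound on the total anomalous length.

Both theorems rest on the following comparison with the oracle statistic.

**Proposition 1.** *Let $(A,B)\in\Theta(s,K)$, let $v$ be an admissible contrast, and let $u>0$. With probability at least $1-9N\exp(-u^2/2)$,*
$$|Z(v)-\langle v,Y-B\rangle|\le36\,\sigma u\sqrt{m/N}.$$

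Finally, the noise level can be estimated, even though the increments of $B$ may be arbitrarily large.

**Proposition 2.** *If $m\log n=o(n)$, there is an estimator $\hat\sigma$ such that $\sigma\le\hat\sigma\le(1+o(1))\sigma$ with probability tending to one, uniformly over $\Theta(s,K)$. When RACS is run with $\hat\sigma$, its guarantees in Theorems 1 and 2 hold with constants multiplied by $1+o(1)$ and error probabilities increased by $o(1)$.*

The propositions are proved in Appendices A.2 and A.4.

## 4 Discussion

An unknown recurrence of order $s$, together with $K$ anomalies, imposes a horizon of about $n/\{s(s+K)\}$ observations. A well isolated anomaly much shorter than the horizon is as easy to find as if the baseline were known. Beyond the horizon, and within the range of Assumption 1, further length changes the boundary by at most powers of $\log m$.

Several questions remain. We have not determined the exact power of $\log m$, nor the boundary for $n/2048<sK<3n$. The lower bounds concern the whole class $\Theta(s,K)$, and need not apply when the period is known. Unlike Zhang et al. (2025), we give no $L_2$ bounds for the individual components. Finally, RACS was designed to establish what is achievable in polynomial time. Its constants are conservative and we have not studied it numerically, so a fast implementation is a natural next step.

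## A Proofs

Sections A.2 to A.4 analyse RACS. Section A.5 constructs the priors for the lower bounds, and Section A.6 proves Theorem 1.

### A.1 Additional notation

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\operatorname{TV}(X,X')$ for the total variation distance between the laws of $X$ and $X'$. For a standard normal $\Gamma$ we use $\mathbb P(|\Gamma|>u)\le\exp(-u^2/2)$.

We also use Mirsky's (1960) inequality $\|M+E\|_*\ge\sum_i|\sigma_i(M)-\sigma_i(E)|$, where the singular values $\sigma_i$ are in decreasing order. As in Oymak et al. (2011), splitting the sum at $i=s$ gives
$$\|M+E\|_*-\|M\|_*\ge\|E\|_*-2s\|E\|_{\rm op}\qquad\text{if }\operatorname{rank}M\le s.\tag{6}$$

Each anti-diagonal of a matrix meets each row and each column at most once. By the triangle inequality and by duality of the two norms, a vector $f$ indexed by $\{-r,\dots,r\}$ therefore satisfies
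$$\|H_r(f)\|_{\rm op}\le\|f\|_1,\qquad(r+1)|f_0|\le\|H_r(f)\|_*.\tag{7}$$

### A.2 The adjusted statistic

Fix an admissible contrast. In the notation of (3), let $O=\{j:a_j\ne0\}$.

**Lemma 1.** *We have $|O|\le2K$, and $\operatorname{rank}H_r(x)\le s$ for all $r\le N$. With probability at least $1-9N\exp(-u^2/2)$,*
$$\|\xi\|_\infty\le\zeta\qquad\text{and}\qquad\max_{r\le N}\|H_r(\xi)\|_{\rm op}\le\eta.\tag{8}$$

*Proof.* Since $v$ sums to zero, $a_j=0$ whenever $A$ is constant on $(t+jD,t+(j+1)D]$. Each change point affects at most one of these blocks, so $|O|\le2K$.

Row $i$ of $H_r(x)$ is $(x_{i-r},\dots,x_i)$. It is the image of $w=(r+1)D$ consecutive values of $B$ under a linear map that does not depend on $i$. Every such stretch solves (2). The solutions on $w$ consecutive points form a space of dimension at most $s$, because for $w>s$ the $w-s$ equations are linearly independent. This bounds the rank.

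The translates are orthonormal, so the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$. Let $M=2N+1\le3N$. Up to a permutation of columns, every $H_r(\xi)$ is a submatrix of the $M\times M$ circulant generated by $\xi$. The operator norm of this circulant is
$$\max_{0\le l<M}\Big|\sum_j\xi_j\exp(2\pi\mathrm i\,lj/M)\Big|.$$
The real and imaginary parts of each sum are centred Gaussian, with variances adding to $M\sigma^2$. So (8) holds unless one of $3M$ Gaussian variables exceeds $u$ standard deviations in absolute value. A union bound finishes the proof. ∎

Call a radius $r$ *good* if
$$\#\{j\in O:r-w<|j|\le r\}\le\frac{w}{16s}\qquad\text{for all integers }w\ge1.\tag{9}$$

**Lemma 2.** *More than half of the radii in $\{\lfloor N/2\rfloor,\dots,N\}$ are good.*

*Proof.* We use the covering argument behind the one-sided maximal inequality. Take the largest bad radius $r$ and an interval $(r-w,r]$ that violates (9). Repeat with the largest bad radius not exceeding $r-w$, and so on. The resulting intervals are disjoint and cover all bad radii.

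An interval of length $w$ in this family accounts for more than $w/(16s)$ elements of $O$. The total length is thus at most $16s|O|\le32sK\le N/4$. There are more than $N/2$ radii in all. ∎

**Lemma 3.** *Let $r$ be good and $O_r=O\cap[-r,r]$. Then every vector $f$ satisfies*
$$8s\sum_{j\in O_r}|f_j|\le\|H_r(f)\|_*.$$

*Proof.* The entry $f_j$ fills an anti-diagonal with $r+1-|j|$ cells. Order the anti-diagonals belonging to $O_r$ by increasing length. By (9), the $i$th has at least $16si$ cells.

We choose $8s$ cells from each in turn, so that no two chosen cells share a row or a column. This is possible because the $8s(i-1)$ earlier cells rule out at most $16s(i-1)$ cells of the $i$th anti-diagonal.

Let $E$ equal $\operatorname{sign}(f_j)$ on the cells chosen for $j$, and zero elsewhere. Then $\|E\|_{\rm op}\le1$ and $\langle E,H_r(f)\rangle=8s\sum_{j\in O_r}|f_j|$. The claim follows by duality. ∎

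*Proof of Proposition 1.* Assume (8), and fix a good radius $r\ge\lfloor N/2\rfloor$. Restrict all vectors to $\{-r,\dots,r\}$, and put $x'=\hat x^{(r)}-x$ and $a'=\hat a^{(r)}-a$.

By (8), the pair $(x,a)$ is feasible for (4). Hence $\|x'+a'\|_\infty\le2\zeta$ and $\|H_r(x'+a')\|_{\rm op}\le2\eta$. With (7) and Lemma 3, these give
$$\|H_r(x')\|_{\rm op}\le\|a'\|_1+2\eta,\qquad\sum_{j\in O_r}|a'_j|\le\frac{\|H_r(x')\|_*}{8s}+4K\zeta.$$
Near-optimality, (6) and the triangle inequality now yield
$$
\begin{aligned}
s\eta&\ge\|H_r(x+x')\|_*-\|H_r(x)\|_*+2s\big(\|a+a'\|_1-\|a\|_1\big)\\
&\ge\|H_r(x')\|_*-2s\big(\|a'\|_1+2\eta\big)+2s\|a'\|_1-4s\sum_{j\in O_r}|a'_j|\\
&\ge\tfrac12\|H_r(x')\|_*-4s\eta-16sK\zeta .
\end{aligned}
$$
So $\|H_r(x')\|_*\le10s\eta+32sK\zeta$. Since $r+1>N/2$, it follows from (7) that
$$|x'_0|\le\sigma u\Big(\frac{20\sqrt3\,s}{\sqrt N}+\frac{64sK}{N}\Big)\le\sigma u\Big(\sqrt{1200}\sqrt{\frac{s^2}N}+\sqrt{32}\sqrt{\frac{sK}{N}}\Big)\le36\,\sigma u\sqrt{\frac mN}.$$
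The second step uses $sK/N\le1/128$, and the third is the Cauchy–Schwarz inequality.

By Lemma 2 this bound holds for a strict majority of the radii, and hence for the median. As $\langle v,Y-B\rangle=z_0-x_0$, Lemma 1 completes the proof. ∎

### A.3 The scan

Let $\mathcal E$ be the event that, for every scanned triple, $|\langle v,\varepsilon\rangle|\le\sigma\lambda_D$ and (8) holds with $u=\sqrt2\lambda_D$.

**Lemma 4.** *We have $\mathbb P(\mathcal E)\ge1-\alpha$. On $\mathcal E$, every scanned triple satisfies*
$$|Z(v)-\langle v,A+\varepsilon\rangle|\le51\sigma\lambda_D\sqrt{m/N},\qquad|Z(v)-\langle v,A\rangle|\le\kappa(v).\tag{10}$$

*Proof.* The proof of Proposition 1 gives (10), because $36\sqrt2<51$.

Since $\exp(\lambda_D^2/2)\ge16n/D\ge9N$, a given triple violates $\mathcal E$ with probability at most $2\exp(-\lambda_D^2/2)$. The grid of width $h\le n/2$ contributes at most $R^2n/(2h)$ triples, each with $Rn/D\ge n/h$. Their total failure probability is at most $\alpha/\{2\log_2^2(n/h)\}$. Summing over $h$ gives at most $\alpha\pi^2/12<\alpha$. ∎

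*Proof of Theorem 2.* We work on $\mathcal E$. If $I(v)$ contains no change point, then $\langle v,A\rangle=0$, and by (10) it is not flagged. This proves (i).

Let $\tau$ satisfy (5), and drop the subscript $\tau$. Let $h_0$ be the largest power of two not exceeding $\max(1,\ell/512)$, so that $h_0>\ell/1024$. For each power of two $h\le h_0$, let $t_2$ be a multiple of $h$ nearest to $\tau$. Let $v_h$ be the contrast of the triple $(t_2-h,t_2,t_2+h)$.

We have $d\ge512sKh$, by (5) if $h=1$ and by the definition of $\ell$ if $h\ge2$. Hence
$$N\ge\frac{d-3h/2}{2h}-1\ge\frac d{4h}\ge128sK.$$
So $v_h$ is scanned, and $m/N\le4h/\ell$.

The only change point in $I(v_h)$ is $\tau$. Indeed $I(v_1)=\{\tau\}$, and $h\le g/512$ when $h\ge2$. Therefore
$$|\langle v_h,A\rangle|=\Delta\,\frac{h-|\tau-t_2|}{\sqrt{2h}}\ge\Delta\sqrt{h/8}.$$
By (10), $I(v_h)$ is flagged if this exceeds $2\kappa(v_h)$. So if $I(v_h)$ is not flagged, then
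$$\Delta^2\le C\sigma^2\Big(\frac1h+\frac1\ell\Big)\log\frac{Rn}{\alpha h}.\tag{11}$$
For $h=h_0$ this contradicts (5) when $C_1$ is large enough. We may thus let $h\le h_0$ be the smallest power of two for which $I(v_h)$ is flagged.

If $h=1$, then $\{\tau\}$ is reported, because singletons are examined first. If $h\ge2$, we apply (11) to $h/2$ and use $h\le\ell$. This gives $h\le C\sigma^2\Delta^{-2}\log(Rn/\alpha)$. Some reported interval meets $I(v_h)$ and is no longer than it. Its points lie within distance $4h<g$ of $\tau$. By (i) it contains a change point, which can only be $\tau$. This proves (ii). ∎

### A.4 The noise level

*Proof of Proposition 2.* Consider the CUSUM contrasts on the pairs $\{2j-1,2j\}$ in the middle half of the series. For large $n$ they are admissible, with $N\ge n/10$. Let $Z_\varsigma(v)$ be the adjusted statistic computed with $u=\sqrt{6\log n}$ and with a trial value $\varsigma$ in place of $\sigma$. With $\Phi$ the standard normal distribution function, put
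$$f(\varsigma)=\operatorname*{median}_v|Z_\varsigma(v)|\big/\Phi^{-1}(3/4).$$

With probability at least $1-9/n$, (8) holds for all these contrasts. It then also holds with any $\varsigma\ge\sigma$ in place of $\sigma$. The proof of Proposition 1 is deterministic given (8), so
$$|Z_\varsigma(v)-\langle v,A+\varepsilon\rangle|\le C\varsigma\sqrt{m\log n/n}\qquad\text{for all }v\text{ and all }\varsigma\ge\sigma.$$

At most $2K$ of the $\langle v,A\rangle$ are non-zero, and the $\langle v,\varepsilon\rangle$ are independent $\mathcal N(0,\sigma^2)$. By Hoeffding's inequality, with probability tending to one the median of $|\langle v,A+\varepsilon\rangle|$ is within $C\sigma(K/n+\sqrt{\log n/n})$ of $\sigma\Phi^{-1}(3/4)$. Thus, with $\gamma=C\sqrt{m\log n/n}\to0$,
$$|f(\varsigma)-\sigma|\le\gamma\varsigma\qquad\text{for all }\varsigma\ge\sigma.$$
Also $\|Y\|_2\ge\sigma$ with probability at least $1-0.7^n$. Assume these events, and that $\gamma\le1/8$.

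Start from $\varsigma=\|Y\|_2$, and halve $\varsigma$ for as long as $f(\varsigma)<\varsigma/4$. A halving occurs only if $\sigma<\varsigma/4+\gamma\varsigma\le\varsigma/2$. So $\varsigma$ never falls below $\sigma$, and the search stops. At that point $\varsigma/4\le\sigma+\gamma\varsigma$, whence $\varsigma\le8\sigma$. Put $\hat\sigma=f(\varsigma)+\gamma\varsigma$, defining $\hat\sigma$ arbitrarily if the search does not stop. Then $\sigma\le\hat\sigma\le(1+16\gamma)\sigma$.

The inequalities defining $\mathcal E$ remain true when $\sigma$ is increased to $\hat\sigma$. So (10) holds with $\hat\sigma$ in place of $\sigma$. The analysis of RACS in Sections A.3 and A.6 uses $Z(v)$ only through (10), which proves the last claim. ∎

### A.5 Hiding an anomaly

In this section we rescale so that $\sigma=1$, and suppose that Assumption 1 holds and $\alpha\le1/4$. Fix $b=\lceil n/4\rceil$, and let $V=\mu\mathbf 1_{(b,b+L]}$ with $\mu>0$.

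Suppose that we have two priors on $\Theta(s,K)$. Under the *null*, $A=0$ on $J$. Under the *alternative*, $A=V$ on $J$. A valid procedure reports an interval strictly between $b-F$ and $b+L+F$ with probability at most $1/4$ under the null. If $\rho<\mu$, some valid procedure does so with probability at least $3/4$ under the alternative. Hence
$$\rho\ge\mu\quad\text{if the two marginal laws of }Y\text{ are at total variation distance less than }1/2.\tag{12}$$

The next lemma says that a vector with small $\ell_1$-norm in an orthonormal system can be masked by random vectors that are sparse in that system. It uses moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Kotekal and Gao (2024) prove a closely related lower bound for a common shift of all coordinates, by matching characteristic functions.

**Lemma 5.** *There is an absolute constant $c_*>0$ with the following property. Let $(w_i)$ be a finite orthonormal system, let $k\ge1$ be an integer, and let $G=\sum_i\theta_iw_i$ with $\|\theta\|_1\le c_*k/\sqrt{\log(2k)}$. Then there are random vectors $U_0,U_1$, independent of $\varepsilon$, each a linear combination of fewer than $k$ of the $w_i$, such that*
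$$\operatorname{TV}(U_0+\varepsilon,\;G+U_1+\varepsilon)\le1/8.$$

*Proof.* Let $p=\lceil\log_2(2k)\rceil$, $\beta=\sqrt p/4$ and $\Lambda=2p/\beta=8\sqrt p$. Let $\Gamma$ be standard normal with density $\varphi$. For a real number $\theta$, we first construct variables $X_0,X_1$, independent of $\Gamma$, such that
$$\mathbb P(X_0\ne0)\le\Lambda|\theta|,\qquad\mathbb P(X_1\ne\theta)\le\Lambda|\theta|,\qquad\operatorname{TV}(X_0+\Gamma,X_1+\Gamma)\le2^{-p}\Lambda|\theta|.\tag{13}$$
If $|\theta|>\beta/2$, then $\Lambda|\theta|\ge1$ and we take $X_0=X_1=0$.

Now let $|\theta|\le\beta/2$. Bernstein's inequality states that a polynomial $f$ of degree at most $p$ satisfies
$$|f'(y)|\le p(\beta^2-y^2)^{-1/2}\max_{[-\beta,\beta]}|f|,\qquad|y|<\beta.$$
On these polynomials, the functional $f\mapsto f(\theta)-f(0)$ thus has norm at most $\Lambda|\theta|$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu=\nu^+-\nu^-$ on $[-\beta,\beta]$ of total variation at most $\Lambda|\theta|$. Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\omega$. Let
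$$X_0\sim\frac{\delta_0+\nu^+}{1+\omega},\qquad X_1\sim\frac{\delta_\theta+\nu^-}{1+\omega}.$$
The first two bounds in (13) hold, and $X_0$ and $X_1$ have the same moments up to order $p$.

Expand $\varphi(\cdot-y)$ in $y$ to order $p$. The Cauchy–Schwarz inequality for Hermite polynomials gives $\|\varphi^{(l)}\|_{L^1}\le\sqrt{l!}$. So the remainder has $L^1$-norm at most $|y|^{p+1}/\sqrt{(p+1)!}$. The polynomial terms cancel between the two mixtures, and hence
$$\operatorname{TV}(X_0+\Gamma,X_1+\Gamma)\le\frac{|\theta|^{p+1}+\Lambda|\theta|\beta^{p+1}}{2\sqrt{(p+1)!}}\le\frac{\Lambda|\theta|\beta^{p+1}}{\sqrt{(p+1)!}}\le2^{-p}\Lambda|\theta|.$$
Here we used $1/\beta\le\Lambda$ and $l!\ge(l/3)^l$. This proves (13).

Apply this construction independently to each $\theta_i$, and put
$$U_0=\sum_iX_{0i}w_i,\qquad U_1=\sum_i(X_{1i}-\theta_i)w_i.$$
Choose $c_*$ so that $\Lambda\|\theta\|_1\le k/24$. Total variation is subadditive over independent coordinates, so the distance in the lemma is at most $2^{-p}k/24\le1/24$.

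By Markov's inequality, each of $U_0$ and $U_1$ has $k$ or more non-zero coefficients with probability at most $1/24$. We replace it by zero on that event, which adds at most $2/24$ to the distance. ∎

We apply Lemma 5 twice. In the Fourier basis the masking vectors are baselines, and in the Haar basis they are anomalies. We also use that adding a fixed vector $G$ to a Gaussian location mixture with identity covariance moves its law by at most $\|G\|_2$ in total variation.

**Lemma 6.** *We have $\rho^2\ge cs^2/\{n\log^3(2s)\}$.*

*Proof.* Expand $V$ in the real orthonormal Fourier basis of $\mathbb R^n$. The constant vector has coefficient at most $\mu\sqrt n$. For $1\le l\le n/2$,
$$\Big|\sum_{t\in(b,b+L]}\exp(2\pi\mathrm i\,lt/n)\Big|\le\frac1{\sin(\pi l/n)}\le\frac n{2l}.$$
So each of the at most two coefficients at frequency $l$ has absolute value at most $\mu\sqrt n/l$.

Let $G$ be the part of $V$ with frequencies $l\le s^2$, and let $\theta$ be its coefficient vector. Then
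$$\|\theta\|_1\le C\mu\sqrt n\log(2s),\qquad\|V-G\|_2^2\le2\mu^2n/s^2.$$
Take $k=\lfloor s/2\rfloor+1$ and $\mu^2=cs^2/\{n\log^3(2s)\}$. For small $c$, Lemma 5 applies and $\|V-G\|_2\le1/8$.

Every basis vector has order at most two, so $U_0$ and $U_1$ have order at most $2(k-1)\le s$. The null $(A,B)=(0,U_0)$ and the alternative $(A,B)=(V,U_1)$ give laws at distance at most $1/4$. Now apply (12). ∎

**Lemma 7.** *If $sK\ge3n$, then $\rho=\infty$. If $sK<3n$ and $K\ge16$, then $\rho^2\ge csK/\{n\log(2K)\}$.*

*Proof.* For an integer $P\ge3F$, let
$$W=\mu\sum_{j\in\mathbb Z}\mathbf 1_{(b+jP,\,b+L+jP]}$$
be the periodic repetition of $V$. Then $W=V$ on $J$.

If $sK\ge3n$, take $P=\lceil3n/K\rceil$, so that $3F\le P\le s$. Then $W$ has order at most $s$. On $\{1,\dots,n\}$, the vector $V-W$ consists of at most $(n+L)/P\le K$ anomalies. The null $(V-W,W)$ and the alternative $(V,0)$ give the same law for every $\mu$. So $\rho=\infty$.

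Now let $sK<3n$ and $K\ge16$. Let $P$ be the power of two in $[32n/K,64n/K)$, so that $P\ge3F$ and $P>10s$. Partition $\mathbb Z$ into the cycles $(b-F+jP,\,b-F+(j+1)P]$. Cycle $0$ contains $J$. The number $M$ of cycles that meet $\{1,\dots,n\}$ is at most $K/32+2$. We construct the priors on the union of these cycles, since restriction to $\{1,\dots,n\}$ cannot increase total variation.

*Approximating $W$ by a baseline.* Let $q=\lceil s/4\rceil$, and let $\psi$ be the Jackson kernel, that is, the probability distribution on $\mathbb Z/P\mathbb Z$ with
$$\psi(t)\propto\Big|\sum_{l=0}^{q-1}\exp(2\pi\mathrm i\,lt/P)\Big|^4.$$
For $|t|\le P/2$, the modulus of the inner sum is at most $\min\{q,P/(2|t|)\}$. For $|t|\le P/(2q)$, it is at least $2q/\pi$. Hence $\sum_t|t|\psi(t)\le CP/q\le CP/s$.

The cyclic convolution $B^\circ=\psi*W$ is a real trigonometric polynomial with frequencies $|l|\le2(q-1)$. Its order is therefore at most $4q-3\le s$.

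Put $E=W-B^\circ$. Shifting $W$ by $t$ changes it by at most $2\mu|t|$ in $\ell_1$-norm per cycle. So on each cycle
$$\|E\|_\infty\le\mu,\qquad\|E\|_1\le C\mu P/s,\qquad\sum_t|E_{t+1}-E_t|\le4\mu.$$
Write $E=E_0+G$, where $E_0$ is the restriction of $E$ to cycle $0$. Then $\|E_0\|_2^2\le C\mu^2P/s$.

*Masking the approximation error.* Expand $G$ in the orthonormal Haar bases of the other cycles, with coefficient vector $\theta$. Within one cycle, the wavelets with support length $h$ have disjoint supports. By the variation bound and the $\ell_1$ bound, their absolute coefficients sum to at most
$$\min\Big\{2\mu\sqrt h,\;\frac{C\mu P}{s\sqrt h}\Big\}.$$
The constant vector of the cycle contributes at most $C\mu\sqrt P/s$. Summing the two geometric series, which meet at $h\asymp P/s$, gives
$$\|\theta\|_1\le CM\mu\sqrt{P/s}\le CK\mu\sqrt{n/(sK)}.$$
Take $k=\lceil K/8\rceil$ and $\mu^2=csK/\{n\log(2K)\}$. For small $c$, Lemma 5 applies and $\|E_0\|_2\le1/8$.

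*The priors.* Let the null be $(A,B)=(V-W+U_0,\,B^\circ)$, and let the alternative be $(A,B)=(V+U_1,\,0)$. Both $U_0$ and $U_1$ vanish on cycle $0$, so $A$ has the required form on $J$.

A Haar vector has at most three change points. Under either prior, $A$ thus has at most $2M+3K/8\le K-1$ change points, and hence at most $K$ anomalies.

After subtracting the fixed vector $V-E$, the observations are $U_0+\varepsilon$ under the null and $E_0+G+U_1+\varepsilon$ under the alternative. Their distance is at most $1/4$, and (12) applies. ∎

The last lemma is the classical oracle bound (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005). We include the short proof for our formulation.

**Lemma 8.** *Even when $B=0$ is known, $\rho^2\ge c\log(n/L)/L$. If $n/L\to\infty$, then $\rho^2\ge(2-o(1))\log(n/L)/L$.*

*Proof.* The middle half contains $M$ disjoint intervals of length $L$, where $M\ge1$ and $M\asymp n/L$. Compare $A=0$ with a single anomaly of magnitude $\mu$ on one of these intervals, chosen uniformly. Under $A=0$, a valid procedure reports nothing with probability at least $3/4$. As in (12), $\rho\ge\mu$ if the two laws are at distance less than $1/2$.

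Put $w=\mu\sqrt L$. The likelihood ratio is $M^{-1}\sum_iX_i$ with $X_i=\exp(w\Gamma_i-w^2/2)$, where the $\Gamma_i$ are independent standard normal under $A=0$. Its variance is $\{\exp(w^2)-1\}/M$. For $w^2=\log(1+M/4)$ the distance is thus at most $1/4$, which proves the first claim.

For the second claim, fix $\gamma\in(0,1)$ and let $w^2=2(1-\gamma)\log M$. Put $X_i'=X_i\mathbf 1\{X_i\le M^{1-\gamma/2}\}$. The average of the $X_i'$ has variance at most $M^{-\gamma/2}$. By a change of measure,
$$\mathbb E(X_1-X_1')=\mathbb P\big(w\Gamma_1>\tfrac\gamma2\log M\big)\to0.$$
So the likelihood ratio tends to one in $L^1$, and the distance tends to zero. ∎

### A.6 Proof of Theorem 1

*Part (i).* Combine Lemmas 6, 7 and 8. When $K<16$, the term $sK/\{n\log(2K)\}$ is at most a constant multiple of $s^2/\{n\log^3(2s)\}$, so Lemma 6 covers it.

*Part (ii).* RACS is valid by Theorem 2(i). For an isolated anomaly, the change point $\tau=b$ has
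$$\Delta_\tau=|\mu|,\qquad g_\tau=L,\qquad d_\tau\ge n/4\ge512sK,\qquad\ell_\tau\ge\min\{L,\,n/(4m)\}.$$
The function $\ell\mapsto\ell^{-1}\log\{2n/(\alpha\ell)\}$ is decreasing on $(0,n]$. Hence (5) holds as soon as $\mu^2$ is at least the bound in (ii). By Theorem 2(ii), a reported interval then contains $b$, and all its points are at distance less than $L\le F$ from $b$. So the anomaly is found.

*Part (iii).* The assumptions imply $n/L\to\infty$, so Lemma 8 gives the lower bound. For the upper bound, choose $R\to\infty$ with
$$R=o\big(\min\{F/L,\;n/(mL),\;\log(n/L)\}\big),$$
and run RACS at level $\alpha/2$. Fix $\gamma>0$, and consider an isolated anomaly with $\mu^2L\ge(2+\gamma)\sigma^2\log(n/L)$. All $o(1)$ terms below are uniform over such anomalies and over $\Theta(s,K)$.

Let $h$ be the smallest element of $\{1,2,4,\dots\}$ with $h\ge L/\sqrt R$, so that $h-1<2L/\sqrt R$. Round $b$ up to a multiple $t_2$ of $h$, round $b+L$ down to a multiple $t_3$ of $h$, and put $t_1=t_3-Rh$. For large $R$,
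$$L\sqrt R\le D\le RL=o(F),\qquad L\big(1-4/\sqrt R\big)\le t_3-t_2\le L.$$

We have $A=\mu$ on $(t_2,t_3]$. The interval $(t_1,t_2]$ lies in $J$ and has at least $L(\sqrt R-1)$ points, of which at most $L$ are anomalous. The contrast $v$ of this triple therefore satisfies
$$|\langle v,A\rangle|=(1-o(1))\,|\mu|\sqrt L.$$

Eventually $N\ge n/(8RL)$, so $m/N\to0$ and the triple is scanned. Moreover $\lambda_D^2\le\lambda_L^2=(2+o(1))\log(n/L)$. By (10), on $\mathcal E$,
$$|Z(v)|-\kappa(v)\ge(1-o(1))|\mu|\sqrt L-\sigma\sqrt{(2+o(1))\log(n/L)}-|\langle v,\varepsilon\rangle|.$$
Since $\langle v,\varepsilon\rangle\sim\mathcal N(0,\sigma^2)$, the right-hand side is positive with probability tending to one. So with probability at least $1-\alpha/2-o(1)\ge1-\alpha$, the event $\mathcal E$ holds and $I(v)$ is flagged.

In that case some reported interval meets $I(v)$ and is no longer than it. This interval lies strictly between $b-2D$ and $b+L+D$, and $2D\le F$ eventually. On $\mathcal E$ it contains a change point, which must be $b$ or $b+L$. The anomaly is therefore found. As $\gamma>0$ was arbitrary, (iii) follows. ∎

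## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory*, 51.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society, Series B*, 81.

Cai, H., Cai, J.-F., Wang, T. and Yin, G. (2021). Accelerated structured alternating projections for robust spectrally sparse signal recovery. *IEEE Transactions on Signal Processing*, 69. arXiv:1910.05859.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica*, 23.

Chen, Y. and Chi, Y. (2014). Robust spectral compressed sensing via structured matrix completion. *IEEE Transactions on Information Theory*, 60. arXiv:1304.8126.

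Comer, M. T., Kaltofen, E. L. and Pernet, C. (2012). Sparse polynomial interpolation and Berlekamp/Massey algorithms that correct outlier errors in input values. *Proceedings of ISSAC 2012*.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29.

Fernandez-Granda, C., Tang, G., Wang, X. and Zheng, L. (2018). Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. *Information and Inference*, 7. arXiv:1609.02247.

Fisch, A. T. M., Eckley, I. A. and Fearnhead, P. (2022). A linear time method for the detection of collective and point anomalies. *Statistical Analysis and Data Mining*, 15. arXiv:1806.01947.

Fryzlewicz, P. (2024). Narrowest Significance Pursuit: inference for multiple change-points in linear models. *Journal of the American Statistical Association*, 119. arXiv:2009.05431.

Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovskii, D. (2018). Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

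Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Lund, R., Wang, X. L., Lu, Q., Reeves, J., Gallagher, C. and Feng, Y. (2007). Changepoint detection in periodic and autocorrelated time series. *Journal of Climate*, 20.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11.

Moskvina, V. and Zhigljavsky, A. (2003). An algorithm based on singular spectrum analysis for change-point detection. *Communications in Statistics: Simulation and Computation*, 32.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Oymak, S., Mohan, K., Fazel, M. and Hassibi, B. (2011). A simplified approach to recovery conditions for low rank matrices. *Proceedings of IEEE ISIT 2011*.

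Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics*, 51. arXiv:2010.11470.

Xu, W., Yi, J., Dasgupta, S., Cai, J.-F., Jacob, M. and Cho, M. (2017). Separation-free super-resolution from compressed measurements is possible: an orthonormal atomic norm minimization approach. arXiv:1711.01396.

Zhang, Y., Pein, F. and Eckley, I. A. (2025). Detection of collective and point anomalies in the presence of trend and seasonality. arXiv:2508.21128.
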